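# A Delta Learning Theorem: The Right Rejected Model Makes Weak Preference Data Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference tuning on responses from two weak models can improve a student that is stronger than both. We ask which pairs are guaranteed to help, and how much help is possible. We take chosen responses from a weak teacher and rejected responses from its **shadow**: the same weak learner, trained on the student in place of the ground truth. Suppose the teacher is near-optimal in an arbitrary, possibly nonconvex, class. We prove that repeated preference tuning on these pairs attains, in the limit, the largest gain that any procedure can guarantee, even one with the teacher's weights and unlimited compute. The student converges to the ground truth whenever the teacher determines it, which a single worse-than-chance teacher can do. Conversely, among deterministic recipes that fit the chosen model to the truth and the rejected model to the student, essentially only shadow pairs never hurt. We extend the guarantee to teachers that are merely stationary points, and to teachers whose limitations are unknown. In logistic regression, we exhibit weak teachers for which shadow pairs reach error $\delta$ with $O(\log(1/\delta))$ teachers, while every method that sees only the trained teachers needs $\Omega(1/\delta^2)$.

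## 1 Introduction

A weak model is usually treated as a source of answers to imitate, so it appears to have little to offer a student that already outperforms it. Geng et al. (2025) found otherwise. Tuning an 8B model to prefer a 3B model's responses over a 1.5B model's responses matched a recipe supervised by GPT-4o. Their *delta learning hypothesis* credits the quality difference within each pair. Their proof covers logistic regression, and for random teachers its gain shrinks quadratically as the student approaches the truth. They also observed positive deltas that hurt, and left open what else a delta must satisfy. This raises our question: can weak pairs be built so that they reliably help, and how far can they take the student?

In this paper, we show that the answer depends on how the *rejected* model is chosen. A teacher's output reflects both the task and the teacher's limitations. We train a second weak model, with the same limitations, on what the student currently believes. We call it the teacher's **shadow**. The teacher fits the truth at least as well as the shadow does, while the shadow fits the student at least as well as the teacher does. Their delta therefore points toward something the student has wrong. No true label is needed to construct it.

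Our main result (Theorem 4.1) is that iterating this step is optimal. A near-optimal teacher is consistent with a set of possible ground truths, and this set caps the gain that any method can guarantee. Preference tuning on shadow pairs reaches the cap, at a rate with no explicit dependence on dimension or model size. The result covers DPO with an arbitrary target distribution. It also covers the preference loss of Geng et al., with one sampled pair per round.

We also prove a converse (Theorem 3.1): within a natural family of recipes, the requirement of never hurting forces the shadow construction. We then relax the assumptions on the teacher (Section 5). Finally, in logistic regression we allow the weak learner to be any rotation-equivariant algorithm with a positive edge, and we separate shadow pairs exponentially from all recipes built on fixed teachers (Section 6).

## 2 A Warm-up Case Study

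We first examine one round of DPO (Rafailov et al., 2023).

**Setup.** Prompts $x$ and responses $y$ range over finite sets, and $x$ has a fixed distribution with full support. For a policy $p$ and a function $g$, write
$$\langle p,g\rangle=\mathbb E_x\sum_y p(y|x)g(x,y),\qquad \mathrm{KL}(p\|\pi)=\langle p,\log(p/\pi)\rangle .$$
The ground truth is an arbitrary policy $p^*$. The student $\pi$ and all weak models are *positive*, meaning that every response has positive probability.

Draw $y_c\sim q_c(\cdot|x)$ and $y_r\sim q_r(\cdot|x)$ independently, and put $g=\log(q_c/q_r)$. Given an unordered pair $\{y,y'\}$, the response $y$ is the chosen one with probability $\sigma(g(x,y)-g(x,y'))$, where $\sigma$ is the sigmoid. The logistic loss is strictly proper, so the population DPO loss with reference $\pi$ and parameter $\beta=1/\lambda$ is minimized by
$$\pi_\lambda\propto\pi\,e^{\lambda g}\tag{1}$$
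(see also Pan et al., 2025). Substitution gives
$$\mathrm{KL}(p^*\|\pi)-\mathrm{KL}(p^*\|\pi_\lambda)=\lambda\langle p^*-\pi,g\rangle-K(\lambda),\tag{2}$$
where $K(\lambda)=\mathbb E_x\log\mathbb E_{y\sim\pi}e^{\lambda g}-\lambda\langle\pi,g\rangle$. By Jensen's inequality, $K(\lambda)>0$ when $\lambda>0$ and $q_c\ne q_r$. By Hoeffding's lemma, $K(\lambda)\le\lambda^2B^2/2$ when $|g|\le B$.

**Every fixed pair hurts some strong students.** The true quality delta is $\langle p^*,g\rangle$, and the delta as judged by the student is $\langle\pi,g\rangle$. By (2), tuning can help exactly when the student underestimates the delta. Hence any fixed $q_c\neq q_r$ hurts, at every $\lambda>0$, a half-space of students whose boundary passes through $p^*$.

**A shadow pair does not hurt.** Let $q_c$ maximize $\langle p^*,\log q\rangle$ over any class, and let $q_r$ maximize $\langle\pi,\log q\rangle$ over the same class. Then $\langle p^*,g\rangle\ge0$ and $f:=-\langle\pi,g\rangle\ge0$. Taking $\lambda=f/B^2$ in (2) yields a gain of at least $f^2/(2B^2)$. This bound can be computed without true labels.

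## 3 Which Deltas Are Always Informative?

Let $Q$ be a finite set of positive policies, such as all finite-precision settings of a small network. A *recipe* is a pair of arbitrary maps $A_c,A_r$ from positive policies to $Q$. It draws chosen responses from $A_c(p^*)$ and rejected responses from $A_r(\pi)$. Call the recipe **safe** if, for all positive $p^*$ and $\pi$, some $\lambda>0$ makes the gain (2) nonnegative.

**Theorem 3.1 (Safe recipes are shadow recipes).**

*(a) Let $Q'\subseteq Q$ be nonempty and let $R:Q'\to\mathbb R$. Suppose that*
$$A_c(p)=A_r(p)=\arg\max_{q\in Q'}\ \big\{\langle p,\log q\rangle-R(q)\big\},\tag{3}$$
*with ties broken in a fixed order. Then the recipe is safe. Whenever its two models differ, it strictly improves the student for all small $\lambda>0$.*

*(b) Conversely, every safe recipe satisfies (3), for some $Q'$ and $R$, at all $p$ outside a finite union of hyperplanes.*

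Safety thus requires the same learner on both sides, and that learner must maximize a penalized likelihood. It imposes no requirement on the learner's quality.

**Proof sketch of Theorem 3.1.** By (2), safety implies $\langle p-\pi,\log A_c(p)-\log A_r(\pi)\rangle\ge0$. This forces the two maps to agree generically and to be monotone. A theorem from mechanism design then supplies the penalty. Appendix A gives the full proof.

## 4 Post-training with Shadow Pairs

### 4.1 Problem Setup and Notation

**Preliminaries.** We treat supervised and reward-trained teachers together. A *task* is a point $\theta$ of a compact convex set $\Theta$. The true task is $\theta^*$, and the student starts at $\theta_0\in\Theta$. Each weak model $w$ has a policy $q_w$ and a *signature* $m(w)$, and its quality on task $\theta$ is $\langle\theta,m(w)\rangle$.

| | Likelihood setting | Utility setting |
|---|---|---|
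| Task $\theta$ | a policy, with $\theta_0$ positive | a utility $\mu_\theta=\langle\theta,\phi(x,y)\rangle$ |
| $\Theta$ | all policies | a compact convex subset of $\mathbb R^d$ |
| Signature $m(w)$ | $\log q_w$ | $\mathbb E_{x,\,y\sim q_w}\phi(x,y)$ |
| Error $D(\theta^*,\theta)$ | $\mathrm{KL}(\theta^*\Vert\theta)$ | $\frac12\Vert\theta^*-\theta\Vert_2^2$ |
| Delta $g$ | $\log(q_{w_c}/q_{w_r})$ | $\phi(x,y_c)-\phi(x,y_r)$ for one sampled pair |
| Bound for any two weak models | $\Vert g\Vert_\infty\le B$ | $\mathbb E\Vert g\Vert_2^2\le B^2$ |

In both settings, $\mathbb E[g\mid w_c,w_r]=m(w_c)-m(w_r)$. In the utility setting, the prompt and response sets may be infinite, and the student's policy is $\pi_\theta\propto\pi_{\rm base}\,e^{\mu_\theta}$. The preference loss of Geng et al., $-\log\pi_\theta(y_c|x)+\log\pi_\theta(y_r|x)$, then equals $-\langle\theta,g\rangle$ plus a constant. Logistic regression is the case $\phi(x,y)=yx$.

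**Teachers and shadows.** A random seed $\xi$ selects an arbitrary class $\mathcal W_\xi$ of weak models and an arbitrary penalty $R_\xi$. The weak training objective and its optimal value, assumed finite, are
$$S_\xi(w,\theta)=\langle\theta,m(w)\rangle-R_\xi(w),\qquad \Phi_\xi(\theta)=\sup_{w\in\mathcal W_\xi}S_\xi(w,\theta).$$
The teacher is a random pair $(\xi,w_c)$ with $w_c\in\mathcal W_\xi$. A single fixed teacher is the case with no randomness. Its suboptimality on task $\theta$ is
$$F(\theta)=\mathbb E\big[\Phi_\xi(\theta)-S_\xi(w_c,\theta)\big]\ge0 .$$
We assume two conditions.

- **C1 (The teacher was trained on the truth).** $F(\theta^*)\le\varepsilon$.
- **C2 (We can train shadows).** Given $\theta$, we can draw a seed $\xi$ and obtain $w_r\in\mathcal W_\xi$ with $\mathbb E[\Phi_\xi(\theta)-S_\xi(w_r,\theta)]\le\varepsilon'$.

The slacks $\varepsilon$ and $\varepsilon'$ absorb statistical and optimization error. They compare weak models with their own class, so both can vanish for a very poor teacher. The shadow need not share the teacher's seed.

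**Training procedure.** Fix $\lambda\ge0$, and set $\bar g_0=0$ and $a_t=2/(t+1)$. In round $t=1,\dots,T$, use fresh randomness to draw a teacher, train a shadow on $\theta_{t-1}$, and form their delta $g_t$. Then set
$$\bar g_t=(1-a_t)\bar g_{t-1}+a_tg_t,\qquad \theta_t=\arg\min_{\theta\in\Theta}\big\{D(\theta,\theta_0)-\lambda\langle\theta,\bar g_t\rangle\big\}.\tag{4}$$

This is preference tuning in both settings. In the likelihood setting, (1) shows that $\theta_t$ is the DPO solution for the current pair of models, with $\beta=1/(\lambda a_t)$ and reference policy proportional to $\theta_0^{a_t}\theta_{t-1}^{1-a_t}$. In the utility setting, $\theta_t$ minimizes the weighted preference loss on the $t$ pairs seen so far, with weight decay toward $\theta_0$. Every response in every pair comes from a weak model.

### 4.2 Delta Learning Is Optimal

The tasks consistent with the teacher form the set $\mathcal C=\{\theta\in\Theta:F(\theta)\le\varepsilon\}$. Define
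$$G(u)=\min\{D(\theta,\theta_0):\theta\in\Theta,\ F(\theta)\le u\},$$
and let $\theta^\dagger\in\mathcal C$ attain $G(\varepsilon)$. The *gain* of an output $\hat\theta$ is $D(\theta^*,\theta_0)-\mathbb E D(\theta^*,\hat\theta)$.

We compare against all *procedures* that know $\theta_0$, $\varepsilon$, every class and penalty, and the full distribution of $(\xi,w_c)$. They may use unlimited compute, but know nothing further about $\theta^*$.

**Theorem 4.1 (Delta learning theorem).** *Assume C1 and C2, with $\varepsilon'>0$.*

*(a) There is a $\lambda\le G(\varepsilon)/\varepsilon'$ such that, for every $\theta^*\in\mathcal C$ and every $T\ge1$,*
$$\mathrm{gain}(\theta_T)\ \ge\ G(\varepsilon+\varepsilon')-\frac{8B^2G(\varepsilon)^2}{\varepsilon'^2\,T}.$$
*The right side tends to $G(\varepsilon)$ as $\varepsilon'\to0$ and $\varepsilon'^2T\to\infty$.*

*(b) No procedure has gain greater than $G(\varepsilon)$ for every $\theta^*\in\mathcal C$.*

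*(c) In the limit of (a), $\mathbb E D(\theta^\dagger,\theta_T)\to0$. In every norm, the student's worst-case expected error over $\mathcal C$ is asymptotically at most twice that of any procedure. In particular, the student converges to the ground truth whenever any procedure is guaranteed to.*

*Remark.* We have $G(\varepsilon)>0$ exactly when $F(\theta_0)>\varepsilon$. An improvement can therefore be guaranteed exactly when an optimal shadow fits the student better than the teacher does, by more than the teacher's slack. Whether the student already outperforms the teacher plays no role.

The theorem rests on the following bound, which holds for every tuning strength.

**Proposition 4.2.** *Under C1 and C2, for every $\lambda\ge0$ and $T\ge1$,*
$$\mathrm{gain}(\theta_T)\ \ge\ \min_{\theta\in\Theta}\big\{D(\theta,\theta_0)+\lambda F(\theta)\big\}-\lambda(\varepsilon+\varepsilon')-\frac{8\lambda^2B^2}{T}.\tag{5}$$
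*Suppose DPO fits an implicit reward $\hat g_t$ in place of $g_t$, with $|\hat g_t|\le B$ and $\mathbb E\langle\theta^*-\theta_{t-1},g_t-\hat g_t\rangle\le\zeta$. Then the bound decreases by at most $\lambda\zeta$.*

**Proof sketch of Theorem 4.1.** The weak objective may be nonconvex in the model, but it is affine in the task. Hence $F$ is convex for every architecture. Comparing the teacher and shadow on both tasks gives
$$\mathbb E\langle\theta^*-\theta,g\rangle\ \ge\ F(\theta)-\varepsilon-\varepsilon'\tag{6}$$
when the shadow is trained on $\theta$. So the delta keeps pointing toward the truth until the student is nearly consistent with the teacher. A potential argument accumulates this progress and gives (5). Duality in $\lambda$ turns (5) into part (a). For part (b), the truth might be $\theta^\dagger$, in which case there is only $G(\varepsilon)$ to gain. Appendix B gives the full proof.

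## 5 Analysis

We now examine three possible obstacles: the teacher's optimality, its absolute quality, and our access to its training procedure. Proofs of the two theorems are in Appendix C.

### 5.1 Must the teacher be a global optimum?

**Stationarity is enough, and one gradient step produces the shadow.** Consider a single teacher with parameter vector $w_c$, and drop the seed from the notation. Let $J$ be the Jacobian of $m$ at $w_c$. Suppose that each $S(\cdot,\theta)$ has an $H$-Lipschitz gradient within distance $r$ of $w_c$, and that
$$\|\nabla_wS(w_c,\theta^*)\|_2\le\rho .$$
A small gradient is the standard guarantee for SGD on smooth nonconvex objectives (Ghadimi and Lan, 2013). Form the shadow by moving a distance $r$ from $w_c$ along $\nabla_wS(w_c,\theta)$, or staying at $w_c$ if this gradient vanishes.

**Theorem 5.1 (Stationary teachers).** *Fix $\Lambda>0$, run (4) with $\lambda=\Lambda/r$, and put*
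$$\mathcal E=2\Lambda(\rho+Hr)+\frac{8\Lambda^2B^2}{r^2T}.$$

*(a) In the likelihood setting, let $\pi_v\propto\theta_0\exp(v^\top\nabla_w\log q_{w_c})$. Then*
$$\mathbb E\,\mathrm{KL}(\theta^*\|\theta_T)\le\min_{\|v\|_2\le\Lambda}\mathrm{KL}(\theta^*\|\pi_v)+\mathcal E .$$

*(b) In the utility setting, suppose that $\|J^\top u\|_2\ge c\|u\|_2$ for all $u$, where $c>0$, and that $\Lambda\ge\|\theta^*-\theta_0\|_2/c$. Then $\mathbb E\|\theta_T-\theta^*\|_2^2\le2\mathcal E$.*

In part (a), weak pairs compete with training on *unlimited true data*, where that training adds to the student's logits one feature for each parameter of the teacher.

### 5.2 How weak can the teacher be?

**One worse-than-chance teacher can suffice.** Take logistic regression with Gaussian inputs and $q_w(1|x)=\sigma(w^\top x)$. Let $R(w)=M\|w-\bar w\|_2^2$ tie the teacher to a poor initialization $\bar w$. For large $M$, the optimal teacher is close to $\bar w$, so its accuracy can be arbitrarily low. Nevertheless, $\rho=0$ and $J=\mathbb E[\sigma'(w_c^\top x)xx^\top]$ is positive definite. Theorem 5.1(b) with $r=T^{-1/3}$ gives $\mathbb E\|\theta_T-\theta^*\|_2^2=O(T^{-1/3})$, with a constant that depends on the teacher.

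**So can a population of very small models.** Let each teacher be drawn from a finite class with probability $P_{\theta^*}(w)\propto\exp\big(\tau[\langle\theta^*,m(w)\rangle-R(w)]\big)$, where $\tau>0$. This is exact maximization after perturbing the objective with Gumbel noise. Hence $\varepsilon=0$, and $\tau\,\mathbb E\Phi_\xi(\theta)$ is the log-normalizer of $P_\theta$ plus a constant. It follows that
$$F(\theta)=\mathrm{KL}(P_{\theta^*}\|P_\theta)/\tau .$$
This vanishes only if $\langle\theta-\theta^*,m(w)\rangle$ is constant in $w$. By Theorem 4.1(c), the student recovers the truth whenever differences of signatures span the directions of $\Theta$. In logistic regression, the $2d$ classifiers that read the sign of one coordinate are enough, for any bias $R$.

### 5.3 Must we know how the teacher was trained?

Some teachers cannot be retrained, and their class and penalty are unknown. **The teacher's work on other tasks can then serve as its shadow.**

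Work in the utility setting, with $\Theta$ of nonempty interior. Suppose the teacher solves each task by exactly maximizing one unknown objective $S(w,\theta)$ over one unknown class. Tasks follow a known distribution $\Pi$ with a positive density on $\Theta$. We have the teacher's policies $w_1,\dots,w_n$, with signatures $m_1,\dots,m_n$, for independent tasks $\theta_1^*,\dots,\theta_n^*\sim\Pi$. *None of these tasks is observed.*

Draw independent $\theta_1',\dots,\theta_n'\sim\Pi$, and let $\hat R\in\mathbb R^n$ minimize
$$\frac1n\sum_{j}\max_i\big\{\langle\theta'_j,m_i\rangle-\hat R_i\big\}+\frac1n\sum_i\hat R_i .\tag{7}$$
This is the dual linear program of an assignment problem, so its minimum is attained. As the shadow of $\theta$, use the policy $w_i$ that maximizes $\langle\theta,m_i\rangle-\hat R_i$.

**Theorem 5.2 (Unknown teachers).** *Almost surely, these shadows satisfy C2 for the teacher's true objective, uniformly in $\theta$, with slack $\varepsilon'_n\to0$. Consequently, on any new task, the gain bound (5) tends to $G(0)$ as $n,T\to\infty$ and then $\lambda\to\infty$.*

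By Theorem 4.1(b), $G(0)$ is the best guarantee available even to a procedure that is told the teacher's class and penalty.

## 6 Exponentially Faster Delta Learning in Logistic Regression

In the model analyzed by Geng et al., the weak learner need not optimize anything.

### 6.1 Problem Setup and Notation

Inputs are $x\sim\mathcal N(0,I_d)$, and true labels are $\mathbb 1\{\langle\theta^*,x\rangle\ge0\}$ for a unit vector $\theta^*$. Norms in this section are Euclidean. The classification error of a student $\theta$ is at most $\|\theta-\theta^*\|$.

**Weak learners.** Given a unit vector $u$ and a seed $\xi$, the learner returns any classifier $h:\mathbb R^d\to\{0,1\}$. Write $W_\xi(u)=\sqrt{2\pi}\,\mathbb E_x[h(x)x]$. Then $\|W_\xi(u)\|\le1$, and for a halfspace through the origin, $W_\xi(u)$ is its unit normal.

We assume *rotation equivariance*: $W_\xi(Uu)$ has the law of $UW_\xi(u)$ for every orthogonal $U$. For example, this holds for SGD on a fully connected network whose first layer is initialized with i.i.d. centered Gaussians. We also assume a positive *edge* $\gamma=\mathbb E\langle W_\xi(u),u\rangle>0$. Let $\nu\ge0$ be any concave nondecreasing function with
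$$\mathbb E\|W_\xi(u)-W_\xi(u')\|^2\le\nu(\|u-u'\|^2).$$

**Training procedure.** Start in the unit ball. In round $t$, take a fresh teacher, and train its shadow **with the same seed** on the student's direction $\theta_{t-1}/\|\theta_{t-1}\|$. Draw $b$ fresh inputs. The chosen label is the teacher's. The rejected label is the shadow's with probability $\|\theta_{t-1}\|$, and a fair coin otherwise. Take one gradient step on the preference loss and project onto the unit ball:
$$\theta_t=\mathrm{Proj}\Big(\theta_{t-1}+\eta_t\frac{\sqrt{2\pi}}{b}\sum_{i=1}^b(y_{c,i}-y_{r,i})x_i\Big).$$

### 6.2 Any Edge Can Be Amplified

**Theorem 6.1.** *Let $0<\delta<1$, $b\ge2\pi d/\delta^2$ and $\|\theta_0-\theta^*\|^2\le s_0\le4$. While $s_{t-1}\ge\delta^2$, set*
$$\eta_t=\frac{\gamma s_{t-1}}{3s_{t-1}+2\nu(s_{t-1})},\qquad s_t=(1-\gamma\eta_t)s_{t-1}.$$
*Then $\mathbb E\|\theta_t-\theta^*\|^2\le s_t$. The number of teachers needed to reach $s_t\le\delta^2$ is at most:*

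*(a) $\lceil20/(\gamma^2\delta^2)\rceil$ for every such learner;*

*(b) $\lceil20n/(\gamma^2\delta)\rceil$ if the learner sees its task only through the labels of $n$ Gaussian inputs determined by its seed;*

*(c) $\lceil(3+2L^2)\gamma^{-2}\log(4/\delta^2)\rceil$ if the learner is stable, meaning that $\nu(s)=L^2s$ is a valid choice.*

*Remark.* For a unit student with small squared error $s_0$, the signal term in the theorem of Geng et al. yields a gain of order $s_0^2$. In case (c), one teacher yields a gain of order $s_0$. The fraction of error removed stays constant as the student gets stronger.

No choice of fixed pairs can match this rate. The *width-$k$ learner* draws the projection $P$ onto a uniformly random $k$-dimensional subspace and returns the halfspace with normal $Pu/\|Pu\|$. Given its accuracy, this normal is uniformly distributed, as in the random-teacher model of Geng et al.

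**Theorem 6.2 (Exponential separation).** *Let $10\le k\le d/2$, and let $\theta_0$ be a unit vector.*

*(a) Shadow pairs reach $\mathbb E\|\theta_t-\theta^*\|^2\le\delta^2$ with at most $\lceil9(d/k)\log(4/\delta^2)\rceil$ teachers of width $k$.*

*(b) Let $\hat\theta$ be any estimator given $\theta_0$ and the normals of $N$ independent teachers, with fixed widths between $10$ and $k$. For some unit $\theta^*$ with $\|\theta^*-\theta_0\|\le1$,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac1{40+5Nk/d}.$$

Part (b) covers every way of pairing, imitating or ensembling these teachers. The resource being counted is the number of weak models trained on the ground truth.

**Proof sketch of Theorems 6.1 and 6.2.** Equivariance makes the expected update direction equal to $\gamma(\theta^*-\theta)$. Sharing the seed makes the noise in this direction shrink as the student approaches the truth. Without a shadow, each teacher carries only $O(k)$ Fisher information per coordinate. Appendix D gives the full proofs.

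## 7 Related Work

**Delta learning.** Follow-ups to Geng et al. (2025) find that a fixed pair of generators passes its biases to the student (Curci et al., 2026; Blank et al., 2026). Cai et al. (2026) study the choice of rejected responses in a linearized model of DPO. Their sufficient condition involves the gradient of the true utility, which shadow pairs do not require.

**Weak-to-strong generalization.** Following Burns et al. (2023), Charikar et al. (2024) bound how much an imitating student gains over its *teacher*. Medvedev et al. (2025) show that a broad class of imitation methods cannot turn a small edge into a small error. Yamamoto and Wainwright (2026) and Hu et al. (2026) remove teacher bias iteratively, using true source labels or rewards in every round.

The closest guarantee is that of Kong et al. (2026). Given a *calibrated* weak reference, they post-process a strong model's predictions by Bregman projection and identify the exact worst-case gain. Our benchmark $G(\varepsilon)$ has the same form, which rests on the projection geometry of Csiszár (1975). Our teacher need not be calibrated, and our student is not restricted to a function of its earlier predictions. We reach the projection by preference tuning, and it can equal the ground truth.

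**Refitting on a model's own outputs.** Matching an auxiliary model fitted on real data with one fitted on simulated data is *indirect inference* (Gouriéroux et al., 1993). That literature includes iterative solvers (Guerrier et al., 2020) and the use of auxiliary scores as moments (Gallant and Tauchen, 1996), which underlies Section 5.1. Diffusion distillation also contrasts a teacher with a copy refitted on the student (Yin et al., 2024). The inverse distillation objective of Kornilov et al. (2025) has the form of $F$. The aim in distillation is to reproduce the teacher's distribution.

**Inverse optimization and other tools.** In the utility setting, $F$ is the suboptimality loss of inverse optimization, and feature-difference updates are standard (Abbeel and Ng, 2004; Bärmann et al., 2017). Our potential argument follows the analysis of conditional gradient methods (Bach, 2015). Theorem 5.2 adapts the uniqueness of optimal transport potentials (Brenier, 1991), which Chernozhukov et al. (2021) use to identify preferences in hedonic markets. What we add to these ideas is the optimality and necessity of shadow pairs as preference data, together with the rates and separation of Section 6.

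## 8 Conclusion

With the right rejected model, weak preference pairs deliver all of the gain that a teacher's near-optimality can guarantee. That gain is governed by what the teacher reveals about the task, and it can be the student's entire error even when the teacher's answers are poor.

**Limitations.** We report no experiments. Optimality is in the worst case over tasks satisfying C1, so further knowledge of the task could permit larger gains. The likelihood setting assumes that DPO fits the log-ratio up to the error $\zeta$, and controlling $\zeta$ from samples requires coverage or structural assumptions. The utility setting assumes that the student's features represent the true utility. Theorem 5.2 is asymptotic and requires the task distribution.

## A Proof of Theorem 3.1

**Part (a).** Let $u=A_c(p^*)$ and $v=A_r(\pi)$. If $u=v$, the student is unchanged. Otherwise, optimality gives
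$$\langle p^*,\log(u/v)\rangle\ge R(u)-R(v)\ge\langle\pi,\log(u/v)\rangle .$$
If both were equalities, $u$ and $v$ would both be maximizers at $p^*$ and at $\pi$, contradicting the fixed tie-breaking order. Hence $\langle p^*-\pi,\log(u/v)\rangle>0$, and (2) is positive for small $\lambda$.

**Part (b).** We use the following result.

> **Theorem (Saks and Yu, 2005).** Let $Q$ be finite and $V\subseteq\mathbb R^Q$ convex. Suppose $f:V\to Q$ satisfies $z(f(z))-z(f(z'))\ge z'(f(z))-z'(f(z'))$ for all $z,z'\in V$. Then there is a function $R$ on $Q'=f(V)$ such that $f(z)$ maximizes $z(q)-R(q)$ over $Q'$ for every $z\in V$.

*Step 1: the two learners agree.* Safety and (2) imply
$$\langle p-p',\log A_c(p)-\log A_r(p')\rangle\ge0\quad\text{for all positive }p,p'.\tag{8}$$
For distinct $u,v\in Q$, the function $\log(u/v)$ takes both signs at some prompt. Thus $p\mapsto\langle p,\log(u/v)\rangle$ is a nonconstant affine function.

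Suppose $(A_c,A_r)$ equals $(u,v)$ at both $p$ and $p'$. Applying (8) in both orders gives $\langle p-p',\log(u/v)\rangle=0$. Therefore $A_c=A_r$ on the complement $\Omega$ of finitely many hyperplanes.

*Step 2: constructing the penalty.* Put $A=A_c$ on $\Omega$. For $p\notin\Omega$, let $A(p)$ be a value that $A_c$ takes along some sequence in $\Omega$ converging to $p$. Such a value exists because $\Omega$ is dense and $Q$ is finite. Taking limits in (8) gives
$$\langle p-p',\log A(p)-\log A(p')\rangle\ge0\quad\text{for all positive }p,p'.\tag{9}$$
Define $z_p(q)=\langle p,\log q\rangle$. The set $V=\{z_p:p\text{ positive}\}$ is convex. Choose one preimage $p_z$ of each $z\in V$, and set $f(z)=A(p_z)$. By (9), the Saks–Yu theorem applies and yields $Q'$ and $R$.

*Step 3: identifying the learner.* Outside finitely many further hyperplanes, $z_p-R$ has a unique maximizer $u\in Q'$. For such $p\in\Omega$, we have $f(z_{p'})=u$ for all nearby $p'$. Apply (9) to $p$ and the chosen preimage of $z_{p'}$. That preimage has the same pairing with every $\log q$ as $p'$ does, so
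$$\langle p-p',\log(A(p)/u)\rangle\ge0$$
for all $p'$ near $p$. An affine function with an interior local maximum is constant. By Step 1, $A(p)=u$. ∎

## B Proofs for Section 4

### B.1 Proof of inequality (6)

Let $\Delta_\xi=\Phi_\xi(\theta^*)-\Phi_\xi(\theta)$, which is bounded because signatures are bounded. For every $w\in\mathcal W_\xi$, we have $\langle\theta^*-\theta,m(w)\rangle=S_\xi(w,\theta^*)-S_\xi(w,\theta)$. For the teacher, this gives
$$\mathbb E\langle\theta^*-\theta,m(w_c)\rangle=\mathbb E\Delta_\xi+F(\theta)-F(\theta^*).$$
For the shadow, C2 and $S_\xi(w_r,\theta^*)\le\Phi_\xi(\theta^*)$ give
$$\mathbb E\langle\theta^*-\theta,m(w_r)\rangle\le\mathbb E\Delta_\xi+\varepsilon'.$$
Subtract and use C1. ∎

### B.2 Proof of Proposition 4.2

In the utility setting, let $\|\cdot\|$ and $\|\cdot\|_*$ be Euclidean. In the likelihood setting, let $\|\theta\|=\mathbb E_x\sum_y|\theta(y|x)|$ and $\|g\|_*=\|g\|_\infty$. In both cases, $\langle\theta,g\rangle\le\|\theta\|\|g\|_*$ and $D(\theta,\theta')\ge\frac12\|\theta-\theta'\|^2$. For KL, the latter is Pinsker's inequality.

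Define the potential
$$V_t=D(\theta_t,\theta_0)+\lambda\langle\theta^*-\theta_t,\bar g_t\rangle .$$
For all $t\ge0$ and $\theta\in\Theta$,
$$D(\theta,\theta_0)+\lambda\langle\theta^*-\theta,\bar g_t\rangle\ge V_t+D(\theta,\theta_t).\tag{10}$$
In the likelihood setting this is an equality, since $\theta_t\propto\theta_0e^{\lambda\bar g_t}$. In the utility setting it follows from the strong convexity of the objective in (4). Taking $\theta=\theta^*$ shows that $\mathrm{gain}(\theta_T)\ge\mathbb EV_T$.

Put $h_t=g_t-\bar g_{t-1}$, so that $\bar g_t=\bar g_{t-1}+a_th_t$. By the triangle inequality in $L^2$, $\mathbb E\|h_t\|_*^2\le4B^2$. Apply (10) at time $t-1$ with $\theta=\theta_t$:
$$\begin{aligned}V_t&\ge V_{t-1}+D(\theta_t,\theta_{t-1})+a_t\lambda\langle\theta^*-\theta_t,h_t\rangle\\&\ge V_{t-1}+a_t\lambda\langle\theta^*-\theta_{t-1},h_t\rangle-\tfrac12a_t^2\lambda^2\|h_t\|_*^2\\&=(1-a_t)V_{t-1}+a_t\big[D(\theta_{t-1},\theta_0)+\lambda\langle\theta^*-\theta_{t-1},g_t\rangle\big]-\tfrac12a_t^2\lambda^2\|h_t\|_*^2 .\end{aligned}$$
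The second line uses $\frac12z^2-cz\ge-\frac12c^2$ with $z=\|\theta_t-\theta_{t-1}\|$. The third uses the definition of $V_{t-1}$.

Apply (6) conditionally on the past. The expectation of the bracket is then at least
$$\Gamma=\min_\theta\{D(\theta,\theta_0)+\lambda F(\theta)\}-\lambda(\varepsilon+\varepsilon').$$
Hence $e_t=\Gamma-\mathbb EV_t$ satisfies $e_t\le(1-a_t)e_{t-1}+2a_t^2\lambda^2B^2$. Multiplying by $t(t+1)$ gives
$$t(t+1)e_t\le(t-1)t\,e_{t-1}+8\lambda^2B^2 .$$
Summing over $t$ yields $e_T\le8\lambda^2B^2/(T+1)$, which proves (5). With $\hat g_t$ in place of $g_t$, the same argument applies with $\Gamma-\lambda\zeta$ in place of $\Gamma$. ∎

### B.3 Proof of Theorem 4.1

The function $F$ is an expectation of suprema of $B$-Lipschitz affine functions, and it is finite at $\theta^*$. It is therefore convex and continuous. So is $D(\cdot,\theta_0)$. Set $G(u)=+\infty$ when its constraint is infeasible. Then $G$ is convex, nonincreasing, and finite on $[\varepsilon,\infty)$. By compactness of $\Theta$, $G(u)\to G(\varepsilon)$ as $u\downarrow\varepsilon$.

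**Part (a).** Let $-\lambda\le0$ be a subgradient of $G$ at $\varepsilon+\varepsilon'$. For every $\theta\in\Theta$,
$$D(\theta,\theta_0)\ge G(F(\theta))\ge G(\varepsilon+\varepsilon')-\lambda\big(F(\theta)-\varepsilon-\varepsilon'\big).$$
Thus $\Gamma\ge G(\varepsilon+\varepsilon')$. The subgradient inequality at $\varepsilon$ also gives $G(\varepsilon)\ge G(\varepsilon+\varepsilon')+\lambda\varepsilon'\ge\lambda\varepsilon'$. Substitute both bounds into (5).

**Part (b).** When $\theta^*=\theta^\dagger$, every output has gain at most $D(\theta^\dagger,\theta_0)=G(\varepsilon)$.

**Part (c).** The law of $\theta_T$ is the same whichever task in $\mathcal C$ is true. Applying (a) with $\theta^*=\theta^\dagger$ gives
$$\mathbb ED(\theta^\dagger,\theta_T)\le G(\varepsilon)-G(\varepsilon+\varepsilon')+\frac{8B^2G(\varepsilon)^2}{\varepsilon'^2T}\longrightarrow0 .$$
The space is finite-dimensional, so in any norm the student's limiting worst-case error is at most $\operatorname{diam}\mathcal C$. The output $\hat\theta$ of any procedure satisfies $\mathbb E\|\hat\theta-\theta\|+\mathbb E\|\hat\theta-\theta'\|\ge\|\theta-\theta'\|$ for all $\theta,\theta'\in\mathcal C$. Its worst-case error is therefore at least $\frac12\operatorname{diam}\mathcal C$. ∎

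## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Take the weak class to be the closed ball of radius $r$ around $w_c$. Smoothness gives
$$\big|F(\theta)-r\|\nabla_wS(w_c,\theta)\|_2\big|\le Hr^2/2 .$$
The one-step shadow raises $S(\cdot,\theta)$ by at least $r\|\nabla_wS(w_c,\theta)\|_2-Hr^2/2$. Hence C1 and C2 hold with $\varepsilon=r\rho+Hr^2/2$ and $\varepsilon'=Hr^2$.

Since $\nabla_wS(w_c,\theta)-\nabla_wS(w_c,\theta^*)=J^\top(\theta-\theta^*)$, where $J^\top$ is the adjoint for $\langle\cdot,\cdot\rangle$, we also have
$$F(\theta)\ge r\|J^\top(\theta-\theta^*)\|_2-r\rho-Hr^2/2 .$$
Substituting into (5) with $\lambda=\Lambda/r$ gives
$$\mathrm{gain}(\theta_T)\ge\min_\theta\big\{D(\theta,\theta_0)+\Lambda\|J^\top(\theta-\theta^*)\|_2\big\}-\mathcal E .\tag{11}$$

**Part (a).** For $\|v\|_2\le\Lambda$, the minimum in (11) is at least
$$\min_\theta\{\mathrm{KL}(\theta\|\theta_0)+\langle\theta^*-\theta,Jv\rangle\}=\langle\theta^*,Jv\rangle-\mathbb E_x\log\mathbb E_{y\sim\theta_0}e^{Jv}.$$
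The right side equals $\mathrm{KL}(\theta^*\|\theta_0)-\mathrm{KL}(\theta^*\|\pi_v)$.

**Part (b).** By convexity, $D(\theta,\theta_0)\ge D(\theta^*,\theta_0)-\|\theta^*-\theta_0\|_2\|\theta-\theta^*\|_2$. Since $\Lambda c\ge\|\theta^*-\theta_0\|_2$, the minimum in (11) equals $D(\theta^*,\theta_0)$. ∎

### C.2 Proof of Theorem 5.2

Let $\Psi_n(\theta)=\max_i\{\langle\theta,m_i\rangle-\hat R_i\}$. Adding a constant to $\hat R$ changes neither (7) nor the shadows, so assume $\Psi_n(\theta_0)=0$. These functions are convex and uniformly Lipschitz.

For a continuous $\Psi$ on $\Theta$, write $\Psi^*(m)=\max_{\theta\in\Theta}\{\langle\theta,m\rangle-\Psi(\theta)\}$. Then $\Psi_n^*(m_i)\le\hat R_i$. In (7), compare $\hat R$ with the true penalties $R(w_i)=\langle\theta_i^*,m_i\rangle-\Phi(\theta_i^*)$. This gives
$$\frac1n\sum_i\big[\Psi_n(\theta_i')+\Psi_n^*(m_i)\big]\le\frac1n\sum_i\big[\Phi(\theta_i')-\Phi(\theta_i^*)+\langle\theta_i^*,m_i\rangle\big].\tag{12}$$

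Almost surely, the empirical laws of the $\theta_i'$ and of the pairs $(\theta_i^*,m_i)$ converge weakly. Fix such an outcome. By Arzelà–Ascoli, every subsequence of $(\Psi_n)$ has a further subsequence converging uniformly on $\Theta$ to a convex Lipschitz function $\Psi$. The conjugates then converge uniformly as well. Let $(\vartheta,m)$ have the law of $(\theta_1^*,m_1)$. Passing to the limit in (12) gives
$$\mathbb E\big[\Psi(\vartheta)+\Psi^*(m)-\langle\vartheta,m\rangle\big]\le0 .$$
The integrand is nonnegative, so $m$ is almost surely a subgradient of $\Psi$ at $\vartheta$. It is also a subgradient of $\Phi$ there, because the teacher is optimal. Since $\Pi$ has a positive density, $\nabla\Psi=\nabla\Phi$ almost everywhere in $\Theta$. Hence $\Psi-\Phi$ is constant. This holds for every subsequential limit, so
$$\varepsilon_n':=\max_\Theta(\Psi_n-\Phi)-\min_\Theta(\Psi_n-\Phi)\longrightarrow0 .$$

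If $w_i$ is the shadow of $\theta$, then
$$S(w_i,\theta)=\Phi(\theta_i^*)+\langle\theta-\theta_i^*,m_i\rangle\ge\Phi(\theta_i^*)+\Psi_n(\theta)-\Psi_n(\theta_i^*)\ge\Phi(\theta)-\varepsilon_n' .$$
This is C2. Finally, $\varepsilon=0$, and for every $u>0$ the minimum in (5) lies between $\min\{G(u),\lambda u\}$ and $G(0)$. It therefore tends to $G(0)$ as $\lambda\to\infty$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

Equivariance implies that $\gamma$ does not depend on $u$. Applying it with $U=2uu^\top-I$ shows that $\mathbb EW_\xi(u)=\gamma u$.

Condition on $\theta_{t-1}=ru$, where $r\in[0,1]$ and $\|u\|=1$. Its squared error is
$$e=\|\theta^*-ru\|^2=(1-r)^2+r\|\theta^*-u\|^2 .$$
Given the seed, the update direction has mean $\Delta=W_\xi(\theta^*)-rW_\xi(u)$ and total variance at most $2\pi d/b\le\delta^2$. Moreover, $\mathbb E\Delta=\gamma(\theta^*-\theta_{t-1})$. Writing $\Delta=(1-r)W_\xi(\theta^*)+r(W_\xi(\theta^*)-W_\xi(u))$ gives
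$$\mathbb E\|\Delta\|^2\le2(1-r)^2+2r\,\nu(\|\theta^*-u\|^2)\le2e+2\nu(e),$$
where we used $r\nu(z)\le\nu(rz)$, a consequence of concavity.

Let $e_t=\mathbb E\|\theta_t-\theta^*\|^2$. Projection does not increase the distance to $\theta^*$, so Jensen's inequality gives
$$e_t\le(1-2\gamma\eta_t)e_{t-1}+\eta_t^2\big(2e_{t-1}+2\nu(e_{t-1})+\delta^2\big).$$
Since $\gamma\eta_t\le1/3$, the right side is nondecreasing in $e_{t-1}$. If $e_{t-1}\le s_{t-1}$ and $\delta^2\le s_{t-1}$, it is at most
$$(1-2\gamma\eta_t)s_{t-1}+\eta_t^2\big(3s_{t-1}+2\nu(s_{t-1})\big)=s_t .$$
The error bound follows by induction. It remains to count rounds, using $s_t\le4$.

**Case (a).** Take $\nu\equiv4$. Then $s_t\le s_{t-1}(1-\gamma^2s_{t-1}/20)$, so $1/s_t\ge1/s_{t-1}+\gamma^2/20$.

**Case (b).** Unit vectors $u,u'$ label a Gaussian input differently with probability $\angle(u,u')/\pi\le\|u-u'\|/2$. If all $n$ labels agree, the two trained models coincide. Hence $\nu(s)=2n\sqrt s$ is valid, and $3s+2\nu(s)\le10n\sqrt s$. Using $(1-z)^{-1/2}\ge1+z/2$, we obtain $s_t^{-1/2}\ge s_{t-1}^{-1/2}+\gamma^2/(20n)$.

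**Case (c).** Here $s_t=\big(1-\gamma^2/(3+2L^2)\big)^ts_0$. ∎

### D.2 Proof of Theorem 6.2

For a unit vector $u$, the variable $Z=\|Pu\|^2$ has law $\mathrm{Beta}(k/2,(d-k)/2)$. Therefore
$$\mathbb EZ^2=\frac{k(k+2)}{d(d+2)},\qquad\mathbb EZ^{-2}=\frac{(d-2)(d-4)}{(k-2)(k-4)},$$
$$\mathbb EZ^{-1}=\frac{d-2}{k-2},\qquad\mathbb E(1-Z)^{-1}=\frac{d-2}{d-k-2}.$$

**Part (a).** The edge is $\gamma=\mathbb E\sqrt Z$. By Jensen's inequality, $\gamma^{-2}\le\mathbb EZ^{-1}\le5d/(4k)$. Nonzero vectors satisfy
$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|^2\le\frac{\|v-v'\|^2}{\|v\|\|v'\|}.$$
Apply this to $Pu$ and $Pu'$, and use Hölder's inequality with exponents $2,4,4$:
$$\mathbb E\|W_\xi(u)-W_\xi(u')\|^2\le\sqrt{\mathbb EZ^2\,\mathbb EZ^{-2}}\,\|u-u'\|^2\le2\|u-u'\|^2 .$$
Theorem 6.1(c) with $L^2=2$ gives the claim.

**Part (b).** Let $w$ be the normal of a width-$k$ teacher trained on $\theta$, and put $t=\langle w,\theta\rangle=\sqrt Z$. Given $t$, the vector $w$ is uniform by symmetry. Dividing the density of $t$ by its density under the uniform law on the sphere shows that $w$ has density proportional to
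$$\big(t/\sqrt{1-t^2}\big)^{k-1}\,\mathbb 1\{t>0\}.$$
The score in a unit direction $v\perp\theta$ is $(k-1)\langle w,v\rangle/(t(1-t^2))$. It has mean zero by symmetry. Since $\mathbb E[\langle w,v\rangle^2\mid t]=(1-t^2)/(d-1)$, its variance is
$$\frac{(k-1)^2}{d-1}\,\mathbb E\Big[\frac1Z+\frac1{1-Z}\Big]\le\frac{2(k-1)^2}{k-2}\le3k .$$
The bound $3k$ also holds for every width between $10$ and $k$.

We use the van Trees inequality (Gill and Levit, 1995) in the following form.

> Let a family of densities indexed by $z\in[-a,a]$ be absolutely continuous in $z$ for almost every observation. Suppose its score has mean zero and variance at most $I$. Under the prior density $a^{-1}\cos^2(\pi z/2a)$, every estimator of $z$ has mean squared error at least $1/(I+\pi^2/a^2)$.

Choose coordinates with $\theta_0=(1,0,\dots,0)$. Put $\theta(z)=(\sqrt{1-\|z\|^2},z)$ for $z\in[-a,a]^{d-1}$, where $a=1/(2\sqrt{d-1})$. Then $\|z\|\le1/2$, $\|\theta(z)-\theta_0\|\le1$, and $\|\partial\theta/\partial z_i\|^2\le4/3$. The $N$ teachers therefore have Fisher information at most $4Nk$ for each $z_i$.

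Give the coordinates of $z$ independent priors as above, and condition on all but $z_i$. Almost every $w$ lies off the resulting curve $\theta(z)$, so its density is continuously differentiable in $z_i$. Apply the inequality and sum over $i$. The prior average of $\mathbb E\|\hat\theta-\theta(z)\|^2$ is at least
$$\frac{d-1}{4Nk+4\pi^2(d-1)}\ge\frac1{40+5Nk/d},$$
where we used $d\ge20$. Some $z$ attains at least this average. ∎
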